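# Gap Functions and Exact Worst-Case Error Bounds for Generalized Mixed Variational Inequalities on Complete Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** A global error bound for the Moreau–Yosida regularized gap function of a generalized mixed variational inequality is known on Hadamard manifolds, under strong pseudomonotonicity and a restriction on the regularization parameter. We prove a stronger bound on every complete Riemannian manifold and for all parameters. It has a second term, given by the curvature tensor, which allows the modulus of strong pseudomonotonicity to vanish. This term applies when the field has a monotone part that is cocoercive near the solution, and the rest of the problem grows away from a cone of directions. For modulus zero, it is asymptotically the exact worst case in this class, constant included. We deduce necessary and sufficient conditions for uniqueness and for Hölder error bounds throughout the class. The optimal order is $4j+6$, where $j$ is an order of vanishing of the curvature. For a generic complete metric in any dimension $n\ge2$, a monotone variational inequality over a closed convex set has an error bound of order $18$ whenever its field is cocoercive near a solution and nonzero there, and $18$ cannot be lowered. The Hölder bounds are truncated at a fixed distance from the solution.

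**Keywords** Riemannian manifold · Generalized mixed variational inequality · Gap function · Global error bound · Cocoercivity

**Mathematics Subject Classification** 58E35 · 49J40 · 90C33

## 1 Introduction

A gap function rewrites a variational inequality as a minimization problem with optimal value zero. An error bound then converts a small value of this function into a small distance to the solution, which is what stopping rules and convergence estimates need; see [1]. Fukushima [2] introduced the regularized gap function. Yamashita and Fukushima [3] studied its Moreau–Yosida regularization and proved quadratic growth under strong monotonicity. Their results were carried over to set-valued and mixed problems in [4, 5], and further error bounds for regularized gap functions are given in [6]. Without strong monotonicity, the bounds available in linear spaces rest on other structure, such as polynomial data [7] or subdifferential conditions [8].

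Variational inequalities on Hadamard manifolds go back to Németh [9]; for general Riemannian manifolds, see [10]. The work closest to ours is that of Li, Zhou and Huang [11]. They consider a set-valued field $F$ and a convex function $\phi$ on a Hadamard manifold. Their Theorem 4.1 assumes that $F$ is $\phi$-strongly pseudomonotone with modulus $\mu>0$ with respect to the unique solution $x^*$, and that $\alpha>1/(2\mu)$. It states that the Moreau–Yosida regularized gap function satisfies

$$\tfrac12\min\Big\{\mu-\tfrac1{2\alpha},\lambda\Big\}\,d^2(x,x^*)\le\varphi_{\alpha,\lambda}(x)\le\lambda d^2(x,x^*).$$

They leave general Riemannian manifolds as an open problem. Later error bounds for quasi-hemivariational inequalities [12] and equilibrium problems [13] also assume a Hadamard manifold and a form of strong monotonicity.

On the other hand, curvature is known to restrict how degenerate a convex function can be. The natural candidates for affine functions fail to be affine on curved spaces [14, 15]. Criscitiello and Boumal [16, Proposition 55] showed that the Hessian of a $C^3$ convex function on hyperbolic space can vanish only at critical points. These qualitative facts suggest asking exactly how much growth an arbitrary metric forces on a gap function.

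In this paper, we answer this question for problems whose field has a monotone part that is $\beta$-cocoercive near the solution, and whose remaining data grow away from a cone of directions (hypotheses (H1) and (H2) below). The class contains all problems covered by [11, Theorem 4.1]. It also contains all monotone problems over closed convex sets with a field that is cocoercive near a solution. From the curvature tensor we define an explicit function $\chi$, and we prove the following.

- The theorem of [11] holds on every complete Riemannian manifold, for all $\alpha,\lambda>0$, with the best constant and with an additional term in $\chi^2$ (Theorem 4.1). The modulus $\mu$ may be zero.
- For $\mu=0$, the worst value of $\varphi_{\alpha,\lambda}$ in the class at a small distance $r$ from the solution is $\frac12\alpha\beta^2\chi^2(r)$, up to a factor arbitrarily close to one (Theorem 5.1). The curvature may have any sign and may vanish to any order. This gives exact criteria for uniqueness and for Hölder error bounds in the class (Corollary 5.1).
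- For a generic complete metric, constrained problems of the above kind with $F(x^*)\neq0$ have an error bound of order $18$, in every dimension $n\ge 2$, and this order is optimal (Theorem 5.2).

The step that removes the restriction on $\alpha$, namely shortening the segment to the solution, is standard in linear spaces; compare [1, 6]. The main new tools are a sharp inequality for cocoercive fields (Lemma 4.1) and a matching construction (Lemma 5.1). The perturbation of the metric used for Theorem 5.2 follows an idea from the generic theory of geodesic flows [17].

Section 2 fixes the notation and the problem. Section 3 treats the gap functions, and Sect. 4 proves the error bound. Section 5 determines the optimal constants and orders.

## 2 Preliminaries

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge2$; see [18] for the standard facts that we use. The open ball is denoted by $\mathbb B(x,\rho)$. Our curvature convention is $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$.

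For $v\in T_xM$, let $\gamma_v(t):=\exp_xtv$, and let $L_v$ be the parallel transport along $\gamma_v$ from $t=0$ to $t=1$. Put

$$D_x:=\{v\in T_xM: d(x,\exp_xv)=\|v\|\}.$$

By the Hopf–Rinow theorem, $\exp_xD_x=M$. If $v\in D_x$ and $0\le t<1$, then $tv$ is the only vector of $D_x$ that $\exp_x$ maps to $\gamma_v(t)$.

A function is called *convex* if it is convex along every minimal geodesic. A set is *convex* if its indicator function is convex. Let $\phi:M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with domain $K$. Let $F$ be a set-valued vector field with nonempty values on $\overline K$. The generalized mixed variational inequality asks for $x^*\in K$ and $u^*\in F(x^*)$ with

$$\langle u^*,v\rangle+\phi(\exp_{x^*}v)-\phi(x^*)\ge0,\qquad\forall v\in D_{x^*}.\tag{1}$$

On a Hadamard manifold, $D_x=T_xM$, and this is the problem of [11]. If $\phi$ is the indicator function of $K$, we call (1) a *constrained problem*.

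**Definition 2.1** A set-valued vector field $A$ is

(i) *monotone on $K$* if $\langle u',\gamma_v'(1)\rangle\ge\langle u,v\rangle$ whenever $x\in K$, $v\in D_x$, $\exp_xv\in K$, $u\in A(x)$ and $u'\in A(\exp_xv)$;

(ii) *$\beta$-cocoercive* on an open set $U$, where $\beta>0$, if it is single-valued on $U$ and

$$\langle L_v^{-1}A(\exp_xv)-A(x),v\rangle\ge\beta\|L_v^{-1}A(\exp_xv)-A(x)\|^2$$

whenever $v\in D_x$ and $\gamma_v([0,1])\subset U$.

Cocoercivity on manifolds is used, for example, in [19, 20]. It implies that $A$ is locally Lipschitz with constant $1/\beta$. Applying (ii) to $y(t)$ and $y(t+\tau)$ on a smooth curve $y$ in $U$, and letting $\tau\to0$, gives

$$\langle D_t(A\circ y),y'\rangle\ge\beta\|D_t(A\circ y)\|^2\quad\text{for almost every }t.\tag{2}$$

Conversely, a $C^1$ field satisfying (2) along geodesics is $\beta$-cocoercive, by Jensen's inequality. In particular, $\operatorname{grad}h$ is $\beta$-cocoercive on $U$ if $h\in C^2(U)$ and $0\le\operatorname{Hess}h\le1/\beta$ there.

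Now fix $x^*\in M$, a vector $\xi\in T_{x^*}M$ and a closed cone $\mathcal C\ne\{0\}$ in $T_{x^*}M$. For a unit vector $e\in T_{x^*}M$, the Jacobi operator

$$\mathcal R_e(t)w:=L_{te}^{-1}R\big(L_{te}w,\gamma_e'(t)\big)\gamma_e'(t)$$

is a symmetric endomorphism of $T_{x^*}M$ that annihilates $e$. Put $k_e(t):=\mathcal R_e(t)\xi$.

**Definition 2.2** For $r\ge0$, let

$$\chi(r,e):=\min_{\zeta\in T_{x^*}M}\int_0^r\Big\|\zeta+\int_0^tk_e(\tau)\,d\tau\Big\|^2dt,\qquad \chi(r):=\min_{e\in\mathcal C,\ \|e\|=1}\chi(r,e).$$

The *type* $j\in\{0,1,\dots,\infty\}$ of $(\xi,\mathcal C)$ is the supremum, over unit vectors $e\in\mathcal C$, of the order of vanishing of $k_e$ at $t=0$.

The supremum is attained, because the sets of unit vectors $e\in\mathcal C$ with $k_e(t)=O(t^m)$ are compact and decrease with $m$. Note that $k_e=0$ on $[0,r]$ exactly when the parallel field $L_{te}\xi$ is a Jacobi field on $[0,r]$.

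**Proposition 2.1** *There is $C>0$, independent of $\mathcal C$, such that for $0\le r,r'\le r_0\le1$ and unit vectors $e,e'$,*

$$|\chi(r,e)-\chi(r,e')|\le Cr^3\|e-e'\|,\qquad|\chi(r)-\chi(r')|\le Cr_0^2|r-r'|.\tag{3}$$

*Moreover:*

(i) *for $r>0$, $\chi(r,e)=0$ if and only if $k_e=0$ on $[0,r]$;*

(ii) $\chi(r,e)=\frac1{12}\|R(\xi,e)e\|^2r^3+O(r^4)$;

(iii) *if $j<\infty$, then there is $C_0>0$ with $\chi(r)\ge C_0r^{2j+3}$ for all small $r$.*

*Proof* For continuous $\psi:[0,1]\to T_{x^*}M$, set $[\psi]^2:=\min_\zeta\int_0^1\|\zeta+\int_0^t\psi\|^2dt$. The minimum is attained when the primitive $\zeta+\int_0^t\psi$ has mean zero. Hence $[\cdot]$ is an inner product norm, dominated by the supremum norm. A change of variables gives

$$\chi(r,e)=r^3\,[k_e(r\,\cdot)]^2,$$

and the last factor is smooth in $(r,e)$. This proves (3) and (i). It also proves (ii), since $[\psi]^2=\|\psi\|^2/12$ for constant $\psi$.

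All norms on the polynomials of degree at most $j$ are equivalent. Taylor's formula therefore gives constants $C_1,C_2>0$ with

$$[k_e(r\,\cdot)]\ge C_1r^j\sum_{i=0}^j\|k_e^{(i)}(0)\|-C_2r^{j+1}.$$

The sum has a positive minimum over the unit vectors of $\mathcal C$, which yields (iii). □

We shall also use Fermi coordinates $(t,s)\mapsto\exp_{\gamma_e(t)}L_{te}s$, where $s\in e^\perp\cong\mathbb R^{n-1}$. They form a chart near $x^*$ whose size can be chosen independently of $e$. The index $0$ refers to $t$, and $i,l$ refer to $s$.

**Proposition 2.2** [21] *In Fermi coordinates, uniformly in $e$,*

$$g_{00}=1-\langle\mathcal R_e(t)s,s\rangle+O(\|s\|^3),\qquad g_{0i}=O(\|s\|^2),\qquad g_{il}=\delta_{il}+O(\|s\|^2).$$

*Consequently, all Christoffel symbols are $O(\|s\|)$, and*

$$\Gamma^0_{00}=O(\|s\|^2),\qquad\Gamma^i_{00}=(\mathcal R_e(t)s)_i+O(\|s\|^2).$$

## 3 Gap Functions on Complete Riemannian Manifolds

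Let $\alpha,\lambda>0$. For $x\in K$, $u\in F(x)$ and $v\in D_x$, put $\Delta(x,u,v):=\phi(x)-\phi(\exp_xv)-\langle u,v\rangle$. The convexity of $\phi$ gives

$$\Delta(x,u,tv)\ge t\,\Delta(x,u,v),\qquad0<t\le1.\tag{4}$$

Define

$$G_\alpha(x;u):=\sup_{v\in D_x}\Big\{\Delta(x,u,v)-\frac{\|v\|^2}{2\alpha}\Big\},\qquad f_\alpha(x):=\inf_{u\in F(x)}G_\alpha(x;u),$$

with $f_\alpha:=+\infty$ outside $K$, and

$$\varphi_{\alpha,\lambda}(x):=\inf_{z\in M}\{f_\alpha(z)+\lambda d^2(x,z)\}.$$

On a Hadamard manifold, these are the functions of [11]. They are nonnegative, and $f_\alpha$ and $\varphi_{\alpha,\lambda}$ vanish at every solution of (1).

**Theorem 3.1** *If $F$ is upper semicontinuous with compact values on $\overline K$, then $\varphi_{\alpha,\lambda}(x)=0$ if and only if $x$ solves* (1).

*Proof* Suppose that $\varphi_{\alpha,\lambda}(x)=0$. Then there are $z_m\to x$ in $K$ and $u_m\in F(z_m)$ with $G_\alpha(z_m;u_m)\to0$. Passing to a subsequence, we may assume that $u_m\to u\in F(x)$.

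Given $y\in K$, choose $v_m\in D_{z_m}$ with $\exp_{z_m}v_m=y$. A subsequence converges to some $v\in D_x$ with $\exp_xv=y$. Lower semicontinuity gives

$$\phi(x)\le\phi(y)+\langle u,v\rangle+\frac{\|v\|^2}{2\alpha}.$$

In particular, $x\in K$. Now let $w\in D_x$ with $\exp_xw\in K$, and take $y=\gamma_w(t)$ with $0<t<1$. Then necessarily $v=tw$, and (4) gives $\Delta(x,u,w)\le t\|w\|^2/(2\alpha)$. Letting $t\to0$ shows that $x$ solves (1). □

Let $x^*$ be a solution of (1). We call $v\in D_{x^*}$ *admissible* if $v\neq0$ and $\exp_{x^*}v\in K$. For such $v$, put

$$W(v):=\inf_{u\in F(\exp_{x^*}v)}\langle u,\gamma_v'(1)\rangle+\phi(\exp_{x^*}v)-\phi(x^*).$$

On a Hadamard manifold, the inequality $W(v)\ge\mu\|v\|^2$ is the $\phi$-strong pseudomonotonicity with respect to $x^*$ that is used in [11]. For $y\ge0$, let

$$c_\alpha(y):=\max_{0\le t\le1}\Big\{ty-\frac{t^2}{2\alpha}\Big\}=\begin{cases}\alpha y^2/2,&\alpha y\le1,\\ y-1/(2\alpha),&\alpha y>1.\end{cases}$$

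**Lemma 3.1** *Let $\mu\ge0$, and let $\omega:[0,\infty)\to[0,\infty)$ be $\ell$-Lipschitz with $\omega(0)=0$. Suppose that $W(v)\ge\mu\|v\|^2+\|v\|\,\omega(\|v\|)$ for all admissible $v$. Put $c:=c_\alpha(\mu)$. Then, for all $x\in M$,*

$$\varphi_{\alpha,\lambda}(x)\ge\frac{c\lambda}{c+\lambda}d^2(x,x^*)+\Big(\frac2\alpha+\ell+\frac{\ell^2}\lambda\Big)^{-1}\omega^2\Big(\frac{\lambda\, d(x,x^*)}{c+\lambda}\Big).$$

*Proof* The function $c_\alpha$ is convex and vanishes at $0$, so it is superadditive. Its explicit form shows that $c_\alpha(y)\ge y^2/(2/\alpha+y)$.

Let $z=\exp_{x^*}v$ with $v$ admissible, and put $\tau:=\|v\|$. The vector $w:=-\gamma_v'(1)$ belongs to $D_z$, and $\Delta(z,u,w)\ge W(v)$ for every $u\in F(z)$. We test $G_\alpha(z;u)$ with $tw$, $0\le t\le1$, and use (4) and $\omega(\tau)\le\ell\tau$. This gives

$$f_\alpha(z)\ge\tau^2c_\alpha\Big(\mu+\frac{\omega(\tau)}\tau\Big)\ge c\tau^2+\frac{\omega^2(\tau)}m,\qquad m:=\frac2\alpha+\ell.$$

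The resulting bound, with $\tau=d(z,x^*)$, is trivial for $z=x^*$ and for $z\notin K$.

Write $r:=d(x,x^*)$ and $\bar r:=\lambda r/(c+\lambda)$. Since $d(x,z)\ge|r-\tau|$,

$$f_\alpha(z)+\lambda d^2(x,z)\ge\frac{c\lambda}{c+\lambda}r^2+(c+\lambda)(\tau-\bar r)^2+\frac{\omega^2(\tau)}m.$$

By the Cauchy–Schwarz inequality,

$$\omega^2(\bar r)\le\big(\omega(\tau)+\ell|\tau-\bar r|\big)^2\le\Big(m+\frac{\ell^2}\lambda\Big)\Big(\frac{\omega^2(\tau)}m+\lambda(\tau-\bar r)^2\Big).$$

Combining the last two displays and taking the infimum over $z$ proves the lemma. □

## 4 Global Error Bounds

Let $x^*$ solve (1). We assume that $F=A+B$ on $K$, where $A$ and $B$ are set-valued vector fields, and that the following hold for some $\beta,\rho,\theta>0$ and $\mu\ge0$.

**(H1)** $A$ is defined on $K\cup\mathbb B(x^*,\rho)$, monotone on $K$ and $\beta$-cocoercive on $\mathbb B(x^*,\rho)$, with $A(x^*)=\xi$.

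**(H2)** For every admissible $v$ and every $b\in B(\exp_{x^*}v)$,

$$\langle b,\gamma_v'(1)\rangle+\langle\xi,v\rangle+\phi(\exp_{x^*}v)-\phi(x^*)\ge\mu\|v\|^2+\theta\min\{\|v\|,\rho\}\operatorname{dist}(v,\mathcal C).$$

*Remark 4.1* The hypotheses cover the following cases.

(i) If $A=0$ and $\mathcal C=T_{x^*}M$, they reduce to $W(v)\ge\mu\|v\|^2$, the assumption of [11].

(ii) Consider a constrained problem in which $F$ is monotone on $K$ and cocoercive on $\mathbb B(x^*,\rho)$, with $\xi=F(x^*)\ne0$. For admissible $v$, (1) gives $\langle\xi,v\rangle=\|\xi\|\operatorname{dist}(v,\xi^\perp)$. So the hypotheses hold with $B=0$, $\mu=0$, $\mathcal C=\xi^\perp$ and $\theta=\|\xi\|/\rho$.

(iii) If the left side of (H2) is always nonnegative, and is at least $\theta\|v\|^2$ for $v\notin\mathcal C$, then (H2) holds with $\mu=0$. Thus no strong pseudomonotonicity is required in the directions of $\mathcal C$.

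The next lemma is the key estimate. We transport $A$ along a curve that bulges slightly away from a geodesic. The holonomy of the enclosed strip is linear in the bulge, whereas cocoercivity bounds the loss along the curve quadratically.

**Lemma 4.1** *Let $A$ be $\beta$-cocoercive on $\mathbb B(x^*,\rho)$ with $A(x^*)=\xi$. There are $C,r_1>0$, depending only on $M,x^*,\xi,\beta,\rho$, such that for every unit vector $e$ and $0<r\le r_1$,*

$$\langle A(\gamma_e(r)),\gamma_e'(r)\rangle-\langle\xi,e\rangle\ge(1-Cr)\,\beta\,\chi(r,e).$$

*Proof* Below, $C$ may change from line to line, $r\le1$ is small, and $\|\cdot\|_2$ is the norm of $L^2(0,r)$.

Let $z$ be the primitive of $k_e$ with mean zero on $[0,r]$, so that $\|z\|_2^2=\chi(r,e)$. Put

$$w(t):=-2\beta\int_0^tz(\tau)\,d\tau,\qquad N:=\|w'\|_2.$$

Then $w(0)=w(r)=0$, $\|w'(t)\|\le Cr$, $\|w(t)\|\le Cr^2$ and $\|w\|_2\le rN$. By definition and by integration by parts,

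$$N^2=4\beta^2\chi(r,e),\qquad\int_0^r\langle k_e,w\rangle\,dt=2\beta\chi(r,e).\tag{5}$$

Consider the surface

$$\sigma(s,t):=\exp_{\gamma_e(t)}\big(sL_{te}w(t)\big),\qquad0\le s\le1,\quad0\le t\le r.$$

For small $r$, it lies in $\mathbb B(x^*,\rho)$. Let $\Pi(s,t):T_{x^*}M\to T_{\sigma(s,t)}M$ be parallel transport along $\gamma_e$ up to time $t$, followed by parallel transport along $\sigma(\cdot,t)$. Let $\bar R_{s,t}$ be the curvature tensor pulled back by $\Pi(s,t)$. It is bounded, and $\|\bar R_{s,t}-\bar R_{0,t}\|\le C\|w(t)\|$.

We have $\Pi^{-1}\partial_s\sigma=w$. The field $J:=\Pi^{-1}\partial_t\sigma$ solves the Jacobi equation $\partial_s^2J=-\bar R_{s,t}(J,w)w$, with $J(0,t)=e$ and $\partial_sJ(0,t)=w'(t)$. Hence

$$\|J(s,t)-e-sw'(t)\|\le C\|w(t)\|^2.\tag{6}$$

For a fixed $\eta\in T_{x^*}M$, the field $\Pi\eta$ satisfies $D_s\Pi\eta=0$ everywhere and $D_t\Pi\eta=0$ at $s=0$. Therefore $D_sD_t\Pi\eta=R(\partial_s\sigma,\partial_t\sigma)\Pi\eta$. Integrating in $s$, we obtain at $s=1$

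$$\Pi^{-1}D_t\Pi\eta=\Omega(t)\eta,\qquad\Omega(t):=\int_0^1\bar R_{s,t}(w,J)\,ds.$$

By (6),

$$\|\Omega\|\le C\|w\|,\qquad\|\Omega-\bar R_{0,t}(w,e)\|\le C\big(\|w\|^2+\|w\|\|w'\|\big).\tag{7}$$

Now let $y(t):=\sigma(1,t)$ and $a(t):=\Pi(1,t)^{-1}A(y(t))$. The function $a$ is Lipschitz, and $\|a\|\le\|\xi\|+\rho/\beta$. Since $w$ vanishes at both ends, $a(0)=\xi$ and $a(r)=L_{re}^{-1}A(\gamma_e(r))$. Put

$$b:=\Pi(1,t)^{-1}D_t(A\circ y)=a'+\Omega a,\qquad Y:=\|b\|_2.$$

The quantity to be estimated is

$$\langle a(r)-\xi,e\rangle=\int_0^r\langle b,e\rangle\,dt-\int_0^r\langle\Omega a,e\rangle\,dt.\tag{8}$$

By (2), $\langle b,J(1,t)\rangle\ge\beta\|b\|^2$ almost everywhere. Together with (6), this gives

$$\int_0^r\langle b,e\rangle\,dt\ge\beta Y^2-(1+Cr)NY.\tag{9}$$

Next, $a'=b-\Omega a$ and (7) give $\|a(t)-\xi\|\le C\sqrt r\,(Y+N)$. The symmetries of the curvature tensor give

$$-\langle\bar R_{0,t}(w,e)\xi,e\rangle=\langle\mathcal R_e(t)w,\xi\rangle=\langle k_e,w\rangle.$$

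Using (5), (7) and $\|w\|_2\le rN$, we conclude that

$$-\int_0^r\langle\Omega a,e\rangle\,dt\ge2\beta\chi(r,e)-CrN(N+Y).\tag{10}$$

Insert (9) and (10) into (8), and minimize over $Y$. By (5),

$$\langle a(r)-\xi,e\rangle\ge2\beta\chi(r,e)-\frac{(1+Cr)^2}{4\beta}N^2-CrN^2\ge(1-Cr)\,\beta\chi(r,e).\qquad\square$$

**Theorem 4.1** *Let $x^*$ solve* (1), *and let* (H1) *and* (H2) *hold. Let $\alpha,\lambda>0$, $0<\varepsilon<1$ and $c:=c_\alpha(\mu)$. There is $r_0>0$, depending only on $M,x^*,\xi,\beta,\rho,\theta,\alpha,\lambda,\varepsilon$, such that for all $x\in M$,*

$$\frac{c\lambda}{c+\lambda}d^2(x,x^*)+(1-\varepsilon)\frac{\alpha\beta^2}2\,\chi^2\Big(\min\Big\{\frac{\lambda\,d(x,x^*)}{c+\lambda},r_0\Big\}\Big)\le\varphi_{\alpha,\lambda}(x)\le\lambda d^2(x,x^*).\tag{11}$$

*Proof* The upper bound follows from $f_\alpha(x^*)=0$.

For the lower bound, put $\beta_1:=(1-\varepsilon/4)\beta$. Choose $r_0<\min\{1,\rho\}$ so small that Lemma 4.1 gives the lower bound $\beta_1\chi(r,e)$ for $r\le r_0$. Let $v=\tau e$ be admissible, with $\|e\|=1$, and put $r:=\min\{\tau,r_0\}$. The point $\gamma_e(r)$ lies in $K$. By monotonicity and Lemma 4.1, every $a\in A(\gamma_e(\tau))$ satisfies

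$$\langle a,\gamma_e'(\tau)\rangle\ge\langle A(\gamma_e(r)),\gamma_e'(r)\rangle\ge\langle\xi,e\rangle+\beta_1\chi(r,e).$$

Adding (H2), divided by $\tau$, we get

$$\frac{W(v)}\tau\ge\mu\tau+\theta r\operatorname{dist}(e,\mathcal C)+\beta_1\chi(r,e).$$

There is a unit vector $e'\in\mathcal C$ with $\|e-e'\|\le2\operatorname{dist}(e,\mathcal C)$. Indeed, one can normalize a point of $\mathcal C$ nearest to $e$; if that point is $0$, any unit vector of $\mathcal C$ will do. By (3),

$$\chi(r,e)\ge\chi(r)-2Cr^3\operatorname{dist}(e,\mathcal C).$$

If also $2C\beta r_0^2\le\theta$, it follows that

$$W(v)\ge\mu\tau^2+\tau\omega(\tau),\qquad\omega(\tau):=\beta_1\chi(\min\{\tau,r_0\}).$$

By (3), $\omega$ is Lipschitz with constant $\ell:=C\beta r_0^2$. For small $r_0$,

$$\Big(\frac2\alpha+\ell+\frac{\ell^2}\lambda\Big)^{-1}\beta_1^2\ge(1-\varepsilon)\frac{\alpha\beta^2}2.$$

Lemma 3.1 now gives (11). □

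*Remark 4.2* Theorem 4.1 with $A=0$ contains [11, Theorem 4.1]. Indeed, if $\alpha>1/(2\mu)$, then $c\ge\mu-1/(2\alpha)$ and $c\lambda/(c+\lambda)\ge\frac12\min\{c,\lambda\}$. In addition, $c>0$ for every $\alpha>0$ when $\mu>0$, and neither nonpositive curvature nor uniqueness is assumed.

The first coefficient in (11) is best possible. For the constrained problem with $K=[0,\infty)^n\subset\mathbb R^n$ and $F(x)=\mu x$, one finds $f_\alpha(x)=c\|x\|^2$ and $\varphi_{\alpha,\lambda}(x)=\frac{c\lambda}{c+\lambda}\|x\|^2$ on $K$.

**Definition 4.1** Problem (1) has an *error bound of order $q>0$* at $x^*$ if there are $C_0,r_0>0$ such that

$$\varphi_{\alpha,\lambda}(x)\ge C_0\min\{d(x,x^*),r_0\}^q,\qquad\forall x\in M.$$

Such a bound makes $x^*$ the only solution. If $K$ is bounded, then $\varphi_{\alpha,\lambda}(x)\ge\lambda d^2(x,x^*)/4$ whenever $d(x,x^*)\ge2\operatorname{diam}K$. In that case the bound gives

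$$d(x,x^*)\le C\big(\varphi_{\alpha,\lambda}^{1/q}(x)+\varphi_{\alpha,\lambda}^{1/2}(x)\big),\qquad\forall x\in M.$$

For unbounded $K$, the truncation cannot be removed in general, because $\varphi_{\alpha,\lambda}$ is bounded on $K$ for a constrained problem with bounded $F$.

The smoothness may also come from $\phi$. Then $F$ need not have a cocoercive part, and no constraint need be present.

**Corollary 4.1** *Let $x^*$ solve* (1), *let $F$ be monotone on $K$, and let $\phi$ be finite and of class $C^2$ near $x^*$. Put $\xi:=\operatorname{grad}\phi(x^*)$, and suppose that $(\xi,\mathcal C)$ has finite type $j$. If there is $\theta>0$ with $W(v)\ge\theta\|v\|^2$ for all admissible $v\notin\mathcal C$, then* (1) *has an error bound of order $4j+6$ at $x^*$.*

*Proof* The vector $u^*$ in (1) must equal $-\xi$, and $\operatorname{grad}\phi$ is $\beta$-cocoercive near $x^*$ for some $\beta>0$. Fix a small $r_1>0$. Let $v=\tau e\in\mathcal C$ be admissible, with $\|e\|=1$. Put $\psi:=\phi\circ\gamma_e$ and $r:=\min\{\tau/2,r_1\}$. Monotonicity of $F$, convexity of $\psi$ and Lemma 4.1 give, in turn,

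$$W(v)\ge\psi(\tau)-\psi(0)-\tau\psi'(0)\ge(\tau-r)\big(\psi'(r)-\psi'(0)\big)\ge\frac{\tau\beta}4\chi(r).$$

By Proposition 2.1(iii) and the assumption outside $\mathcal C$, there is $C_0>0$ such that $W(v)\ge C_0\|v\|\min\{\|v\|,r_1\}^{2j+3}$ for all admissible $v$. Apply Lemma 3.1 with $\mu=0$. □

## 5 Optimal Constants and Orders

We now show that the curvature term in (11) is attained on every manifold and in every direction.

**Lemma 5.1** *Let $\xi\in T_{x^*}M$ and $\beta,\varepsilon>0$. There is $\rho>0$ with the following property. For every unit vector $e$ and every $\zeta\perp e$ with $\|\zeta\|\le\rho$, there is a problem* (1) *with solution $x^*$ and smooth single-valued $F$ such that:*

(i) (H1) *and* (H2) *hold with $A=F$, $B=0$, $\mu=0$, any $\theta>0$ and any $\mathcal C$ containing $e$;*

(ii) *for all $\alpha,\lambda>0$ and $0<r\le\rho/2$,*

$$\varphi_{\alpha,\lambda}(\gamma_e(r))\le(1+\varepsilon)\frac{\alpha\beta^2}2\bigg(\int_0^r\Big\|\zeta+\int_0^tk_e(\tau)\,d\tau\Big\|^2dt\bigg)^2.$$

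*If $\xi\perp e$, the problem is a constrained problem.*

*Proof* Choose $\eta\in(0,1/2)$ such that $\beta':=\beta(1+\eta)/(1-2\eta)$ satisfies $\beta'^2<(1+\varepsilon)\beta^2$. Put $m:=(1-\eta)/\beta$, and write $\xi=\xi_0e+\xi^\perp$ with $\xi^\perp\perp e$. Define $p(t)\in e^\perp$ and $E(t)\in\mathbb R$ by

$$p''=\mathcal R_ep,\qquad p(0)=\xi^\perp,\qquad p'(0)=\zeta,$$

$$E''=\beta'\|p'\|^2,\qquad E(0)=0,\qquad E'(0)=\xi_0.$$

In Fermi coordinates along $\gamma_e$, let

$$h(t,s):=E(t)+\langle p(t),s\rangle+\tfrac12(m+\Lambda t^2)\|s\|^2.$$

We shall choose $\Lambda\ge1$ first, and then $\rho\le1/\Lambda$. We work on the region $|t|,\|s\|\le2\rho$, which contains $\mathbb B(x^*,\rho)$ when $\rho$ is small. The constants in the $O$-terms below do not depend on $e,\zeta,\Lambda,\rho$.

On this region, $p'=O(\rho)$, $\partial_0h=O(1)$ and $\partial_ih=p_i+O(\|s\|)$. By Proposition 2.2, the components of $\operatorname{Hess}h$ are

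$$\begin{aligned}H_{00}&=E''+\langle p''-\mathcal R_ep,s\rangle+\Lambda\|s\|^2+O(\|s\|^2)=\beta'\|p'\|^2+\Lambda\|s\|^2+O(\|s\|^2),\\H_{0i}&=p_i'+O(\|s\|),\\H_{il}&=m\delta_{il}+O(\rho).\end{aligned}$$

For small $\rho$, the block $(H_{il})$ is at least $(1-2\eta)/\beta$ times the identity. Also,

$$\sum_iH_{0i}^2\le(1+\eta)\|p'\|^2+O(\|s\|^2).$$

The Schur complement of the block $(H_{il})$ is therefore at least $(\Lambda-C_1)\|s\|^2$, where $C_1$ does not depend on $\Lambda$. Fixing $\Lambda\ge \max\{C_1,1\}$, we obtain $\operatorname{Hess}h\ge0$.

Furthermore, the Hessian matrix is $\operatorname{diag}(0,mI)+O(\rho)$, and the metric is $I+O(\rho^2)$. Since $m<1/\beta$, we have $\operatorname{Hess}h\le1/\beta$ for small $\rho$. Thus $F:=\operatorname{grad}h$ is $\beta$-cocoercive on $\mathbb B(x^*,\rho)$, and $F(x^*)=\xi$.

We may take $\rho$ below the injectivity radius at $x^*$. Then $K:=\gamma_e([0,\rho/2])$ is convex. Define $\phi(\gamma_e(t)):=-\xi_0t$ on $K$, and $\phi:=+\infty$ elsewhere. The admissible vectors are the $te$ with $0<t\le\rho/2$, and the left side of (H2) vanishes on them. Hence $x^*$ solves (1), and (i) holds.

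At $x=\gamma_e(r)$, only vectors $v=\tau\gamma_e'(r)$ with $\gamma_e(r+\tau)\in K$ contribute to $G_\alpha$. For these, $\Delta(x,F(x),v)=-\tau(E'(r)-\xi_0)$. With $\|\cdot\|_2$ the norm of $L^2(0,r)$, it follows that

$$\varphi_{\alpha,\lambda}(x)\le f_\alpha(x)\le\frac\alpha2\big(E'(r)-\xi_0\big)^2=\frac{\alpha\beta'^2}2\|p'\|_2^4.$$

Finally, let $z(t):=\zeta+\int_0^tk_e$. Then $p'(t)-z(t)=\int_0^t\mathcal R_e(p-\xi^\perp)$, and $\|p(t)-\xi^\perp\|\le\sqrt r\,\|p'\|_2$ on $[0,r]$. Hence $\|p'-z\|_2\le Cr^2\|p'\|_2$, so that

$$\|p'\|_2\le(1-C\rho^2)^{-1}\|z\|_2.$$

For small $\rho$, this proves (ii). □

**Theorem 5.1** *Let $x^*,\xi,\mathcal C$ and $\beta,\theta,\alpha,\lambda,\varepsilon>0$ be given. There is $\rho>0$ such that, for every sufficiently small $r>0$, some problem* (1) *with solution $x^*$ satisfies* (H1) *and* (H2) *with these data and $\mu=0$, and has a point $x$ with*

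$$d(x,x^*)=r,\qquad\varphi_{\alpha,\lambda}(x)\le(1+\varepsilon)\frac{\alpha\beta^2}2\chi^2(r).$$

*Proof* Take $\rho$ from Lemma 5.1. Choose a unit vector $e\in\mathcal C$ and a vector $\zeta$ that attain the two minima in Definition 2.2. Then $\zeta=-r^{-1}\int_0^r\int_0^tk_e(\tau)\,d\tau\,dt$ is orthogonal to $e$ and has norm $O(r)$. So Lemma 5.1 applies for small $r$, and we take $x=\gamma_e(r)$. □

The radius $r_0$ in Theorem 4.1 depends on the problem only through these data. Theorems 4.1 and 5.1 together therefore identify the worst case, including the constant $\alpha\beta^2/2$.

**Corollary 5.1** *Fix $x^*,\xi,\mathcal C$, and let $j$ be the type of $(\xi,\mathcal C)$. Let $\mathcal P$ be the class of problems* (1) *with solution $x^*$ that satisfy* (H1) *and* (H2) *with $\mu=0$ and some $\beta,\rho,\theta>0$.*

(i) *Every problem in $\mathcal P$ has a unique solution if and only if there are no unit vector $e\in\mathcal C$ and $r>0$ for which $L_{te}\xi$ is a Jacobi field on $[0,r]$.*

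(ii) *Every problem in $\mathcal P$ has an error bound of order $q$ at $x^*$ if and only if $j<\infty$ and $q\ge4j+6$.*

*If $\xi\ne0$ and $\mathcal C=\xi^\perp$, both statements remain true when $\mathcal P$ is replaced by the class of constrained problems in Remark* 4.1(ii).

*Proof* The "if" parts follow from Theorem 4.1 and Proposition 2.1(i) and (iii).

For the "only if" parts, apply Lemma 5.1 with $\zeta=0$. If $k_e=0$ on some interval $[0,r]$, then $\varphi_{\alpha,\lambda}(\gamma_e(t))=0$ for small $t$. These points are solutions by Theorem 3.1, which proves (i).

For (ii), choose $e\in\mathcal C$ attaining the type. For every integer $m\le j$, we have $k_e(t)=O(t^m)$, and hence $\varphi_{\alpha,\lambda}(\gamma_e(r))=O(r^{4m+6})$. An error bound of order $q$ thus requires $q\ge4m+6$.

When $\mathcal C=\xi^\perp$, the problems just used are constrained problems. □

If the metric is real analytic, then so is $k_e$. In that case, uniqueness throughout $\mathcal P$ is equivalent to the existence of a Hölder error bound throughout $\mathcal P$.

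Next we remove all assumptions on the curvature by passing to a generic metric. Let $\mathcal G$ be the set of complete smooth Riemannian metrics on the manifold $M$, with the Whitney $C^\infty$ topology. It is an open subset of the space of smooth symmetric 2-tensors, and so a Baire space; see [22, Chap. 2].

**Theorem 5.2** *Let $\dim M=n\ge2$.*

(i) *There is a residual set of metrics in $\mathcal G$ for which $(\xi,\mathcal C)$ has type at most $3$, at every point and whenever $\pm\xi\notin\mathcal C$. For these metrics, every problem satisfying* (H1) *and* (H2) *with $\pm\xi\notin\mathcal C$ has an error bound of order $18$. This includes all problems in Remark* 4.1(ii).

(ii) *There is a nonempty open set of metrics in $\mathcal G$, for each of which some problem in Remark* 4.1(ii) *has no error bound of order less than $18$.*

*Proof* For linearly independent $e,\xi\in T_xM$, define the covectors

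$$T_i:=\big\langle(\nabla^i_{e,\dots,e}R)(\xi,e)e,\ \cdot\ \big\rangle.$$

For unit $e$, the covector $T_i$ corresponds to $k_e^{(i)}(0)$. It annihilates $e$ and depends on the metric only through its $(i+2)$-jet at $x$. Whether it vanishes is unaffected by rescaling $e$ or $\xi$, or by adding a multiple of $e$ to $\xi$.

(i) In a chart, we may therefore take $(e,\xi)$ in the compact manifold $\mathbb V$ of Euclidean orthonormal pairs, which has dimension $2n-3$. Let $Z$ be a compact subset of the chart. Call a metric *good on $Z$* if $T:=(T_0,T_1,T_2,T_3)$ has no zero on $Z\times\mathbb V$. This condition is open. We show that it is dense.

Let $g\in\mathcal G$. Choose a smooth function $\psi$, compactly supported in the chart and equal to $1$ on an open set $U\supset Z$. Consider the metrics $g+\psi P$, where $P$ ranges over a small neighbourhood $\mathcal O$ of $0$ in the space of symmetric matrices with polynomial entries of degree at most $5$. Then $T$ is a smooth section, over $\mathcal O\times U\times\mathbb V$, of a vector bundle of rank $4(n-1)$.

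We claim that its derivative with respect to $P$ is onto. Fix $(P,x,e,\xi)$, and take Fermi coordinates for $g+\psi P$ along the geodesic through $x$ in the direction $e$. Perturb the metric near $x$ by

$$-\tau\langle S(t)s,s\rangle\,dt^2,$$

where $S(t)$ is a symmetric matrix depending smoothly on $t$. The metric and its first derivatives do not change along the axis $s=0$. So the axis remains a geodesic, and the coordinate frame remains parallel along it. The only second derivatives that change there are the $\partial_i\partial_lg_{00}$. Hence the Jacobi operator changes by $\tau S(t)$, and $T_i$ changes by $\tau\|e\|^{i+2}S^{(i)}(0)\xi^\perp$. Since $\xi^\perp\ne0$, these four vectors of $e^\perp$ can be prescribed arbitrarily. Since $T$ depends only on the $5$-jet of the metric at $x$, the same change is produced by a variation of $P$. This proves the claim.

The zero set of $T$ is therefore empty or a submanifold of dimension

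$$\dim\mathcal O+n+(2n-3)-4(n-1)=\dim\mathcal O-(n-1)<\dim\mathcal O.$$

Its projection to $\mathcal O$ has measure zero. So $g+\psi P$ is good on $Z$ for arbitrarily small $P$.

Covering $M$ by countably many sets $Z$, we obtain a residual set of metrics for which $T$ has no zero. If $\pm\xi\notin\mathcal C$, then $e$ and $\xi$ are independent for every unit $e\in\mathcal C$, so the type is at most $3$. Since (H2) with $\mu\ge 0$ implies (H2) with $\mu=0$, Corollary 5.1(ii) gives the order $4\cdot3+6=18$.

(ii) Use coordinates $(t,s)$ with $s=(s_1,s')\in\mathbb R\times\mathbb R^{n-2}$. Near the origin, let

$$g_\tau:=(1-2\tau V)\,dt^2+\|ds\|^2,\qquad V:=\tfrac16s_1^3+\tfrac12s_1\|s'\|^2+\tfrac12t^3s_1^2+\tfrac12t^2\|s'\|^2.$$

Take $e=(1,\sigma)$ and $\xi=(0,1,y)$, with $\sigma\in\mathbb R^{n-1}$ and $y\in\mathbb R^{n-2}$. Each $T_i$ annihilates $e$, so it is determined by its restriction to the $s$-directions. Thus $(T_0,T_1,T_2)$ is a map from a neighbourhood of $0$ in $\mathbb R^{3n-3}$ to $\mathbb R^{3n-3}$, with variables $(t,s,\sigma,y)$.

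For constant vectors $X,Y$ in the $s$-directions, the linearized curvature formula reads

$$\langle R(X,e)e,Y\rangle=\tau\,\partial_X\partial_YV+O(\tau^2).$$

The Christoffel symbols are $O(\tau)$, and these estimates hold with all derivatives. Hence, as $\tau\to0$, the map $\tau^{-1}(T_0,T_1,T_2)$ converges in $C^1$ near $0$ to the map with components

$$\frac{d^i}{d\vartheta^i}\Big|_{\vartheta=0}(\partial_s^2V)(t+\vartheta,s+\vartheta\sigma)\begin{pmatrix}1\\y\end{pmatrix},\qquad i=0,1,2.$$

Here

$$(\partial_s^2V)(t,s)\begin{pmatrix}1\\y\end{pmatrix}=\begin{pmatrix}s_1+t^3+\langle s',y\rangle\\s'+(s_1+t^2)y\end{pmatrix}.$$

So the limit map vanishes at $0$, and its linear part there is

$$(t,s,\sigma,y)\mapsto\big(s,\ \sigma,\ (6t,2y)\big),$$

which is invertible. By the inverse function theorem, $(T_0,T_1,T_2)$ has a nondegenerate zero for a small fixed $\tau\ne0$. This zero persists under $C^5$-small changes of the metric.

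Choose a complete metric on $M$ that agrees with $g_\tau$ on a small coordinate ball containing the base point of this zero. Every metric in a neighbourhood of it has a point $x^*$ and independent vectors $e,\xi$ with $T_0=T_1=T_2=0$. Normalize $e$, and replace $\xi$ by its component orthogonal to $e$. Then $(\xi,\xi^\perp)$ has type at least $3$, and Lemma 5.1 with $\zeta=0$ gives a constrained problem with $\varphi_{\alpha,\lambda}(\gamma_e(r))=O(r^{18})$. □

We end with three examples. The first shows that arbitrarily high orders occur on Hadamard manifolds. In the second, a flat feasible set inherits an error bound from the ambient curvature. The third shows that cocoercivity cannot be dropped.

*Example 5.1* On a surface, with $\xi\neq0$ and $\mathcal C=\xi^\perp$, the type is the order of vanishing at $x^*$ of the Gaussian curvature along the geodesic orthogonal to $\xi$. For an integer $m\ge0$, consider the metric $dr^2+(r+r^{2m+3})^2d\vartheta^2$ on the plane, in polar coordinates. Its curvature is

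$$-\frac{(2m+3)(2m+2)\,r^{2m}}{1+r^{2m+2}},$$

so it is a Hadamard metric. For problems in Remark 4.1(ii) with solution at the pole, the optimal order is $8m+6$.

*Example 5.2* Let $M$ be the manifold of positive definite $m\times m$ matrices of determinant one, $m\ge2$, with the metric $\langle X,Y\rangle_x=\operatorname{tr}(x^{-1}Xx^{-1}Y)$. At the identity, $R(X,Y)Z=-\frac14[[X,Y],Z]$, and $\nabla R=0$. Let $K$ consist of the diagonal matrices in $M$. It is convex and isometric to $\mathbb R^{m-1}$.

Let $F$ be monotone on $K$ and cocoercive near $x^*=I$, and suppose that $\xi=F(I)$ has zero diagonal. Then $I$ solves the constrained problem, and (H2) holds with $B=0$, $\mu=0$ and $\mathcal C$ the space of traceless diagonal matrices. Since $k_e$ is constant,

$$\chi(r)=\frac{r^3}{192}\min_{e\in\mathcal C,\ \|e\|=1}\sum_{i,l}(e_{ii}-e_{ll})^4\,\xi_{il}^2.$$

This is positive exactly when the graph with edges $\{i,l\}$, $\xi_{il}\ne0$, is connected. In that case there is an error bound of order $6$. Otherwise, some problem with the same $\xi$ and $\mathcal C$ has a segment of solutions, by the proof of Corollary 5.1(i).

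*Example 5.3* In the Poincaré half-plane $\{x_2>0\}$, let $K=\{x_1=0\}$ and $F=\partial/\partial x_1$. This is a Killing field, so it is smooth and monotone. It has no zeros, and $(F(x),F(x)^\perp)$ has type $0$ at every point. However, $F$ is orthogonal to $K$, so every point of $K$ solves the constrained problem. Thus cocoercivity in (H1) cannot be weakened to monotonicity and local Lipschitz continuity.

## 6 Conclusions

We have extended the gap function and the global error bound of Li, Zhou and Huang [11] to all complete Riemannian manifolds and all parameter values, and added a curvature term to the bound. Under (H1) and (H2) with $\mu=0$, this term is asymptotically the exact worst case. It decides uniqueness and Hölder growth throughout the class. For generic metrics and $\pm\xi\notin\mathcal C$, it gives the optimal order $18$ in every dimension $n\ge2$.

The curvature term vanishes when $\xi=0$, and we have shown it to be sharp only near the solution. The exact worst case at large distances, and the corresponding theory for fields that are only Hölder continuous, are not addressed here.
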